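# How Large Do Gradients Get under Generalized Smoothness? Constant-Step First- and Zero-Order Algorithms for Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimates of Lobanov and Gasnikov for clipped and normalized SGD on convex $(L_0,L_1)$-smooth problems depend on a bound $M$ for the gradient norms along the run. They ask whether $M$ is in fact bounded. We show that it is not when the batch size $B$ is fixed, and we determine its worst-case growth. Let the constant step length $\ell$ satisfy $\kappa:=\ell L_1\in(0,1/2]$, and let the gradient oracle be unbiased with variance $\sigma^2$. In every dimension, the largest gradient norm in $N$ iterations is almost surely of order at most
$$\frac{\sigma}{\sqrt{\kappa B}}\exp\sqrt{\kappa\log N}\qquad(N\to\infty).$$
One-dimensional examples attain this up to a factor $O(\kappa^{-1/2})$. Zero-order methods behave differently. For fixed $\kappa$, fixed dimension $d\ge2$, batch size $B\ge1000d$ and a small smoothing parameter, the worst-case growth for zero-order normalized SGD is $N^{\Theta(1/B)}$. This polynomial growth occurs even with exact function values.

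## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d}\ \{f(x):=\mathbb E_\xi f(x,\xi)\},$$
where $f$ is convex and its curvature may grow with its gradient. Lobanov and Gasnikov [1] study four methods for it: ClipSGD, normalized SGD (NSGD), and their zero-order versions ZO-ClipSGD and ZO-NSGD. Each of their four theorems involves an upper bound $M$ on
$$M_N:=\max_{0\le k\le N}\|\nabla f(x^k)\|.$$
In [1, Section 6] they propose to prove that $M$ is bounded and to express it through $L_0$ and $L_1$. The quantity also matters outside their analysis, because $L_0+L_1M_N$ bounds the curvature that the method meets.

Two features make the question difficult.

**The step is constant.** The linear rates sought in [1] use steps of length comparable to $1/L_1$. One bad mini-batch can then multiply the gradient norm by a constant factor.

**The objective value is not controlled.** The usual argument bounds $\|\nabla f\|$ through $f-\inf f$. Along NSGD this gap can grow linearly in $N$ (Remark 4.3).

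This leads to the question studied here:

> *How fast can the gradient norm grow along first- and zero-order clipped or normalized methods with a constant step?*

### 1.1 Main Contributions

All results concern convex objectives and constant steps with $\kappa\le1/2$.

- We bound $M_N$ for ClipSGD and NSGD (Theorem 3.1). The bound is dimension-free, allows a biased oracle, and needs no minimizer.
- We match it up to a factor $O(\kappa^{-1/2})$ in dimension one (Theorem 4.1). For NSGD, the same asymptotic growth occurs on the exponential function, which has $L_0=0$.
- In the parameter range of Corollary 4.2, we show that the worst-case $\mathbb EM_N$ stays bounded exactly when $B$ is at least a positive power of $N$.
- We show that ZO-NSGD has polynomially growing gradients on a noiseless problem with $d\ge2$. For fixed $d$ and $\kappa$, large $B$ and small smoothing, the worst-case exponent is of order $1/B$ (Theorems 5.1 and 5.2).

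**Table 1.** Worst-case growth of $M_N$ as $N\to\infty$, with the other parameters fixed.

| Algorithm | Smoothness | Noise | Growth | Reference |
|---|---|---|---|---|
| ClipSGD, NSGD | standard | bounded variance | $O(\log N)$ | Corollary 3.2 |
| ClipSGD, NSGD | $(L_0,L_1)$ | sub-Gaussian | $O(\sqrt{\log N})$ | Corollary 3.2 |
| ClipSGD, NSGD | $(L_0,L_1)$ | bounded variance | $\Theta(\exp\sqrt{\kappa\log N})$ | Theorems 3.1, 4.1 |
| ZO-NSGD ($d\ge2$, $B\ge1000d$, small smoothing) | $(L_0,L_1)$ | none, or bounded variance | $N^{\Theta_{d,\kappa}(1/B)}$ | Theorems 5.1, 5.2 |

### 1.2 Formal Setting and Assumptions

**Notations.** Norms are Euclidean and logarithms are natural. We write $\sigma_B=\sigma/\sqrt B$ and $a=L_0/L_1$.

**Assumptions on objective function.**

**Assumption 1.1.** The function $f$ is convex and differentiable. For some $L_0\ge0$, $L_1>0$ and all $x,y$,
$$\|\nabla f(y)-\nabla f(x)\|\le\big(L_0+L_1\|\nabla f(x)\|\big)\frac{e^{L_1\|y-x\|}-1}{L_1}.$$

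For $C^2$ functions this is equivalent to the original condition $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$ of [2]; see [3, Lemma 2.5].

The version in [1] replaces the last fraction by $\|y-x\|$ and requires the inequality only for $\|y-x\|\le1/L_1$. Subdividing a segment shows that it implies Assumption 1.1 with the same constants. Conversely, Assumption 1.1 implies that version with both constants divided by $\log2$. Our upper bounds therefore hold unchanged under the smoothness assumption of [1], and our examples satisfy it after this change of constants.

**Assumptions on gradient oracle.** Let $\hat g_k$ be the mini-batch gradient estimate at $x^k$, and let $\mathbb E_k$ denote expectation given the past.

**Assumption 1.2.** For some $\nu>0$ and all $k$, $\ \mathbb E_k\|\hat g_k-\nabla f(x^k)\|^2\le\nu^2$.

An oracle with variance $\sigma^2$ and bias at most $\zeta$ satisfies this with $\nu^2=\sigma^2/B+\zeta^2$.

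### 1.3 Paper Organization

Section 2 reviews earlier work. Sections 3 and 4 give the first-order upper and lower bounds, and Section 5 treats zero-order methods. Sections 6 and 7 list open questions and conclude. The proofs are in the Appendix.

## 2 Related Works

**Gradient bounds under $(L_0,L_1)$-smoothness.** With exact gradients and suitable steps, the gradient norm of a convex function does not increase [4, 5]. For SGD, Li et al. [4] control the gradient through the objective gap, using a step that shrinks with the horizon. Gaash et al. [6] analyze clipping under light-tailed noise with a large clipping radius. Lobanov and Koloskova [7] remove $M$ from convex guarantees under strong growth, where the noise vanishes with the gradient. Rudomanov et al. [8] obtain the optimal oracle complexity with a different, two-stage method. *We know of no earlier determination of the growth of $M_N$ at a constant step under bounded variance.*

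**Failure of normalization and clipping.** Skewed two-point noise is the standard way to make these methods stall or drift [9, 10, 11, 12]. Our first-order examples use this device, tuned to the gradient at every level. *The main new point is that no convex problem, in any dimension, is substantially worse than these examples.*

**Tools.** Lemma A.1 uses the cocoercivity argument behind [3, Lemma 2.7]. The decomposition into excursions in Lemma A.2 follows the pattern of F. Riesz's rising sun lemma.

## 3 Clipped and Normalized Stochastic Gradient Descent

One scheme covers all four methods.

> **Algorithm 1.** Input: $x^0$, step length $\ell>0$, radius $c\ge0$, batch size $B$.
>
> For $k=0,\dots,N-1$:
> 1. Average $B$ independent gradient estimates at $x^k$ to obtain $\hat g_k$.
> 2. Set $x^{k+1}=x^k-\ell\,\hat g_k/\max\{\|\hat g_k\|,c\}$, with $0/0=0$.

NSGD with step size $\eta$ has $c=0$ and $\ell=\eta$. ClipSGD with step size $\eta$ has $c>0$ and $\ell=\eta c$. Throughout, we assume
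$$\kappa:=\ell L_1\le\tfrac12,$$
which covers every step size allowed in [1]. We also set
$$A_0:=\|\nabla f(x^0)\|+14L_0/L_1+4c.$$

> **Theorem 3.1.** Let Assumptions 1.1 and 1.2 hold. Put $w=8\nu/\sqrt\kappa$ and $A=A_0+2w$. For every $N$ and $\beta\in(0,1)$, with probability at least $1-\beta$,
> $$M_N\le w\exp\sqrt{\log^2\frac Aw+\kappa\log\frac{N+1}\beta}.$$
> The same expression with $\beta=1$ bounds $\mathbb EM_N$. Almost surely,
> $$\limsup_{N\to\infty}\frac{M_N}{\exp\sqrt{\kappa\log N}}\le\frac{8\nu}{\sqrt\kappa}.$$

Neither the distance to a solution nor the initial gap appears. The asymptotic bound is also independent of $x^0$, $L_0$ and $c$. Since $\sqrt{t^2+s}\le t+s/(2t)$, the theorem gives
$$\mathbb EM_N\le A\exp\frac{\kappa\log(N+1)}{2\log(A/w)}.\tag{1}$$

The function $\exp\sqrt{\kappa\log N}$ grows more slowly than any power of $N$ and faster than any power of $\log N$. Growth this fast requires both generalized smoothness and heavy tails.

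**Corollary 3.2.**

1. If $f$ is convex and $L$-smooth and Assumption 1.2 holds, then for any $\ell>0$,
$$\mathbb EM_N=O\big(\|\nabla f(x^0)\|+c+L\ell\log(N+2)+\nu\sqrt{\log(N+2)}\big).$$
2. If Assumption 1.1 holds and $\mathbb E_k\exp(\|\hat g_k-\nabla f(x^k)\|^2/\nu^2)\le e$, then
$$\mathbb EM_N^2\le A_0^2+303\nu^2\log(N+1).$$

## 4 Lower Bounds for First-Order Algorithms

> **Theorem 4.1.** Fix $\sigma>0$, $B\ge1$, $L_1>0$ and $\kappa\in(0,1/2]$. In each case below there is an unbiased oracle on $\mathbb R$ with variance at most $\sigma^2$ and the stated property. The oracle depends on $B$ but not on $N$.
>
> **(a) ClipSGD and NSGD.** Let $f(x)=(L_0/L_1^2)\cosh(L_1x)$ and $x^0=1/L_1$, where $a=L_0/L_1\ge\max\{\sigma_B,c\}$. For $\beta\in(0,1)$ and $N\ge1/\beta$, with probability at least $1-\beta$,
> $$M_N\ge\frac{\sigma_B}{300}\exp\sqrt{\log^2\frac a{\sigma_B}+\kappa\log(\beta N)}.$$
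>
> **(b) NSGD with $L_0=0$.** Let $f(x)=\exp(L_1x)$ and $f'(x^0)=\sigma_B/20$. Almost surely,
> $$\liminf_{N\to\infty}\frac{M_N}{\exp\sqrt{\kappa\log N}}\ge\frac{\sigma_B}{100}.$$

In case (a), $\nu=\sigma_B$ and $A/w\le4a/\sigma_B$. Taking $\beta=1/2$, the two theorems determine $\mathbb EM_N$ up to a factor $O(\kappa^{-1/2})$ for every $N\ge2$. At $\kappa=1/2$ this factor is an absolute constant.

We can now say exactly when the boundedness proposed in [1] holds.

**Corollary 4.2.** Fix $L_0,L_1>0$, $\kappa\in(0,1/2]$, $0<\sigma\le a$ and $0\le c\le a$. Use batch size $B(N)$ in a run of length $N$. Consider all problems satisfying Assumption 1.1 with $\|\nabla f(x^0)\|\le2a$ and an unbiased oracle of variance at most $\sigma^2$. The supremum of $\mathbb EM_N$ over these problems is bounded in $N$ if and only if
$$\liminf_{N\to\infty}\frac{\log B(N)}{\log N}>0.$$

**Remark 4.3.** The same noise construction makes $\mathbb Ef(x^N)$ grow linearly in $N$ for NSGD on $f(x)=(\sigma_B/20)\sqrt{1+x^2}$, although the gradient is bounded (Appendix C). Drift of this kind is known [9, 12]. It shows that Theorem 3.1 cannot be obtained by bounding function values.

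The example also violates the inequality $\|x^k-x^*\|\le\|x^0-x^*\|$ used in the proofs of [1], and it shows that [1, Theorem 4.1] cannot hold uniformly in $N$. Our results do not use the convergence theorems of [1], and a bound on $M$ does not repair that step.

## 5 Zero-Order Algorithms

The oracle now returns $\tilde f(x,\xi)=f(x,\xi)+\delta(x)$ with $|\delta|\le\Delta$. ZO-NSGD and ZO-ClipSGD are Algorithm 1 with
$$\hat g_k=\frac1B\sum_{i=1}^B\frac d{2\gamma}\big(\tilde f(x^k+\gamma\mathbf e_i,\xi_i)-\tilde f(x^k-\gamma\mathbf e_i,\xi_i)\big)\mathbf e_i,$$
where the $\mathbf e_i$ are uniform on the unit sphere and all draws are fresh and independent.

We assume that $f(\cdot,\xi)$ is $C^1$ and that its gradient is unbiased with variance at most $\sigma^2$. The zero-order theorems of [1] bound the full second moment of this gradient. We do not, since a global bound of that kind already assumes bounded gradients.

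> **Theorem 5.1.** Let Assumption 1.1 hold, $B\ge1000d$ and $\gamma L_1\le1/\sqrt{dB}$. For ZO-NSGD and ZO-ClipSGD, with any finite $\sigma$ and $\Delta$, almost surely
> $$\limsup_{N\to\infty}\frac{\log M_N}{\log N}\le\frac{1000d}B.$$

For ZO-NSGD, a positive exponent is unavoidable.

> **Theorem 5.2.** Let $d\ge2$, $B\ge1$, $L_0>0$ and $\gamma L_1\le\sqrt\kappa/10$. Run ZO-NSGD with exact function values on
> $$f(x)=\frac{L_0}{L_1^2}\big(\cosh L_1x_1+\cosh L_1x_2\big),$$
> starting from any point that is not a minimizer. Almost surely,
> $$\liminf_{N\to\infty}\frac{\log M_N}{\log N}\ge\frac{\kappa^2}{128\,Bd\log(600/\kappa)}.$$

On the same noiseless problem, first-order NSGD has $M_N\le A_0$ for all $N$; let $\nu\to0$ in Theorem 3.1.

The difference comes from how the errors scale. A first-order step at gradient norm $G$ is badly misdirected with probability $O(\nu^2/G^2)$, so each further level is harder to reach. Random directions produce a *relative* error, whose probability does not decay with $G$. The iterates can then zigzag up a valley of $f$, even though every step of the zigzag starts in a descent direction.

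## 6 Discussion and Future Works

Three quantitative gaps remain.

- The first-order bounds differ by $O(\kappa^{-1/2})$, which matters for short steps.
- The constant in $\exp\sqrt{\kappa\log N}$ is exact under Assumption 1.1. Under the variant used in [1], we locate the coefficient of $\sqrt{\kappa\log N}$ only between $\sqrt{\log2}$ and $1$.
- The zero-order exponents agree in $B$, but not in $d$ or $\kappa$. We prove no zero-order upper bound for $B<1000d$.

It would also be useful to extend Lemma A.2 to methods with momentum.

## 7 Conclusion

For convex $(L_0,L_1)$-smooth problems with bounded variance, a constant step with $\kappa\le1/2$ and a fixed batch size, the quantity $M$ of [1] can be infinite. Its running value grows like $\exp\sqrt{\kappa\log N}$ in the worst case for the first-order methods, and it can grow polynomially for ZO-NSGD. For unbiased first-order oracles, a batch size equal to any positive power of $N$ keeps its expectation bounded.

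# Appendix

## A Auxiliary Results

Everything in this section is deterministic and holds for arbitrary vectors $\hat g_k$.

### A.1 Basic inequalities

Let $H(x)=\|\nabla f(x)\|+a$ and $t=L_1\|y-x\|$. Assumption 1.1 and integration along a segment give
$$H(y)\le e^tH(x),\qquad f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{H(x)}{L_1}(e^t-1-t).\tag{2}$$

Write $g_k=\nabla f(x^k)$, $G_k=\|g_k\|$, $H_k=G_k+a$ and $\omega_k=\hat g_k-g_k$. Steps have length at most $\ell$, so $H_{k+1}\le e^\kappa H_k$.

Fix any $A\ge A_0$. Call an index $k$ *high* if $H_k>e^{-\kappa}A$. Since $e^{-\kappa}>0.6$, a high index satisfies
$$G_k>7a+2c,\qquad H_k\le\tfrac87G_k.$$
For such an index, define
$$D_k=\min\{16\|\omega_k\|^2/G_k,\ 4G_k\}.$$

### A.2 One step

The next lemma measures the decrease of $f$ by the gradient at the *new* point, with coefficient exactly one.

**Lemma A.1.** If $k$ is high, then $f(x^k)-f(x^{k+1})\ge\ell(G_{k+1}-D_k)$.

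*Proof.* Suppose first that $\|\omega_k\|\ge G_k/2$. Then $D_k=4G_k$ and $G_{k+1}\le\frac87e^{1/2}G_k\le2G_k$. By convexity,
$$f(x^k)-f(x^{k+1})\ge-\ell G_{k+1}\ge\ell(G_{k+1}-D_k).$$

Now suppose that $\|\omega_k\|<G_k/2$. Then $\|\hat g_k\|>c$, so the step is $-\ell U$ with $U=\hat g_k/\|\hat g_k\|$. Moreover,
$$\|g_k-G_kU\|\le\|\omega_k\|+\big|\|\hat g_k\|-G_k\big|\le2\|\omega_k\|.$$

Put $v=g_{k+1}-g_k$ and $t=\|v\|/H_k$. Then $t\le e^\kappa-1<2/3$, and hence
$$e^t-1-t\le\frac{t^2}{2(1-t/3)}\le\frac9{14}t^2.$$
At the point $x^k+v/(L_1H_k)$, bound $f$ from below by its tangent at $x^{k+1}$ and from above by (2) at $x^k$. This gives
$$f(x^k)-f(x^{k+1})\ge\ell\langle g_{k+1},U\rangle+\frac5{14}\frac{\|v\|^2}{L_1H_k}\ge\ell\Big(\langle g_{k+1},U\rangle+\frac58\frac{\|v\|^2}{G_k}\Big).$$
The last step uses $1/L_1\ge2\ell$ and $H_k\le\frac87G_k$.

Next, use $G_{k+1}^2+G_k^2\ge2G_kG_{k+1}$ and $\|p+q\|^2\le\frac54\|p\|^2+5\|q\|^2$ to obtain
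$$G_{k+1}-\langle g_{k+1},U\rangle\le\frac{\|g_{k+1}-G_kU\|^2}{2G_k}\le\frac58\frac{\|v\|^2}{G_k}+\frac{10\|\omega_k\|^2}{G_k}.$$
The last two displays prove the claim. ∎

### A.3 The whole trajectory

Suppose that the indices $j,\dots,n-1$ are all high. Convexity gives
$$f(x^j)-f(x^n)\le G_j\|x^j-x^n\|\le\ell(n-j)G_j.$$
Comparing this with the sum of the inequalities in Lemma A.1 yields
$$\sum_{k=j+1}^n(H_k-H_j)\le\sum_{k=j}^{n-1}D_k.\tag{3}$$
In particular, $H_{k+1}\le H_k+D_k$ for every high $k$.

**Lemma A.2.** Let $\varphi:[0,\infty)\to[0,\infty)$ be convex and vanish on $[0,A]$. Let $\sum'$ denote summation over high indices $k<N$. Then
$$\sum_{k=0}^N\varphi(H_k)\le{\sum}'\ \frac{19\|\omega_k\|^2}{\kappa H_k^2}\,\varphi(e^\kappa H_k),\tag{4}$$
$$\sum_{k=0}^N\varphi(H_k)\le{\sum}'\ \big[\varphi(H_k+D_k)-\varphi(H_k)\big].\tag{5}$$

*Proof.* For each high $k$, take any $r_k>0$ with $H_{k+1}\le H_k+r_k$. We show that
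$$\sum_{k=0}^N\varphi(H_k)\le{\sum}'\ D_k\,\frac{\varphi(H_k+r_k)-\varphi(H_k)}{r_k}.\tag{6}$$
Both sides are linear in $\varphi$, and $\varphi$ is a nonnegative mixture of the functions $(\,\cdot-\lambda)_+$ with $\lambda\ge A$. So it suffices to treat one such function.

Since $H_0\le A$, the indices $k\le N$ with $H_k>\lambda$ split into maximal runs $\{j+1,\dots,n\}$ with $H_j\le\lambda$. For each run, the indices $j,\dots,n-1$ are high. Write
$$\lambda=tH_j+(1-t)H_{j+1},\qquad t=\frac{H_{j+1}-\lambda}{H_{j+1}-H_j}\in(0,1].$$
Add $t$ times inequality (3) started at $j$ to $1-t$ times inequality (3) started at $j+1$. The result is
$$\sum_{k=j+1}^n(H_k-\lambda)\le tD_j+\sum_{k=j+1}^{n-1}D_k.$$

For $j<k<n$, the difference quotient in (6) equals one. For $k=j$, it is at least $t$ by convexity, because $t$ is the difference quotient on $[H_j,H_{j+1}]$. Distinct runs use disjoint sets of indices, and all remaining terms on the right of (6) are nonnegative. This proves (6).

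For (4), take $r_k=(e^\kappa-1)H_k\ge\kappa H_k$ and use $D_k\le19\|\omega_k\|^2/H_k$. For (5), take $r_k=D_k$ when $D_k>0$. Terms with $D_k=0$ vanish for any choice of $r_k$. ∎

All expectations of $\varphi(H_k)$ below are finite, since $H_k\le e^{\kappa k}H_0$.

## B First-Order Upper Bounds

### B.1 Proof of Theorem 3.1

For $H\ge w$, let $t=\log(H/w)$ and $\Phi(H)=\exp(t^2/\kappa)$. This function is increasing. It is also convex, because
$$H^2\Phi''(H)=\big(4t^2/\kappa^2-2t/\kappa+2/\kappa\big)\Phi(H)>0.$$
It satisfies
$$\Phi(e^\kappa H)=e^\kappa(H/w)^2\Phi(H).$$

Take $\varphi(H)=\Phi(\max\{H,A\})-\Phi(A)$. A high index has $H_k>w$, since $A\ge2w$. The conditional expectation of its term in (4) is therefore at most
$$\frac{19e^\kappa\nu^2}{\kappa w^2}\Phi(H_k)\le\frac12\Phi(H_k)\le\frac12\big(\varphi(H_k)+\Phi(A)\big).$$
So $S=\mathbb E\sum_{k\le N}\varphi(H_k)$ satisfies $S\le\frac12(S+N\Phi(A))$. Thus $S\le N\Phi(A)$, and
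$$\mathbb E\,\Phi(\max\{M_N,A\})\le(N+1)\Phi(A).$$
Markov's inequality gives the probability bound, and Jensen's inequality gives the bound on $\mathbb EM_N$.

For the almost sure statement, apply the probability bound with $N=2^m$ and $\beta=m^{-2}$. By the Borel–Cantelli lemma, it holds for all large $m$. Its exponent differs from $\sqrt{\kappa\log2^{m-1}}$ by $o(1)$. Since $M_N$ is nondecreasing, the claim follows. ∎

### B.2 Proof of Corollary 3.2

*Part 1.* An $L$-smooth convex function satisfies Assumption 1.1 with $L_0=L$ and any $L_1>0$. For $N\ge1$, choose $L_1$ so that $\kappa=1/(2\log(N+2))$. Theorem 3.1 gives
$$\mathbb EM_N\le A\exp\sqrt{\kappa\log(N+1)}\le3A,$$
and $A$ has the stated order.

*Part 2.* Take $A=A_0$, $\Phi(H)=\exp(H^2/(303\nu^2))$ and $\varphi=(\Phi-\Phi(A))_+$. For high $k$,
$$(H_k+D_k)^2-H_k^2\le\big(\tfrac{256}7+64\big)\|\omega_k\|^2\le101\|\omega_k\|^2.$$
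The conditional expectation of the corresponding term in (5) is at most $(e^{1/3}-1)\Phi(H_k)\le\frac12\Phi(H_k)$. As in B.1, we get $\mathbb E\Phi(M_N)\le(N+1)\Phi(A)$. Jensen's inequality finishes the proof. ∎

## C First-Order Lower Bounds

### C.1 The oracle

Let $h>0$ be continuous with $h\ge\max\{|f'|,c\}$. Let $s(x)$ be the sign of $f'(x)$, with $s=1$ at a zero of $f'$. For $\xi$ uniform on $[0,1]$, set
$$p(x)=\min\Big\{\frac3{4B},\frac{\sigma^2}{256B^2h(x)^2}\Big\},\qquad g(x,\xi)=f'(x)-8Bh(x)s(x)\frac{\mathbf 1\{\xi\le p(x)\}-p(x)}{1-p(x)}.$$
This oracle is unbiased, with variance $64B^2h^2p/(1-p)\le\sigma^2$. At each fixed $x$, it is almost surely the derivative of $f(x,\xi)=f(0)+\int_0^xg(t,\xi)\,dt$. At the single possible point where $s$ changes sign, we use the right derivative.

Call a sample an *outlier* if $\xi\le p(x)$. If the batch contains an outlier, then
$$s\hat g\le|f'|-8h\frac{1-Bp}{1-p}\le-h.$$
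The method then takes a full step of length $\ell$ uphill. Since $1-e^{-t}\ge0.7t$ on $[0,3/4]$, this happens with probability
$$\pi(x)\ge0.7Bp(x)\ge\min\Big\{0.52,\Big(\frac{\sigma_B}{20h(x)}\Big)^2\Big\}.\tag{7}$$

### C.2 Proof of Theorem 4.1

Both functions satisfy $f''\le L_0+L_1|f'|$, and hence Assumption 1.1. Multiplying both $x$ and $f$ by $L_1$ preserves gradients, so we may assume $L_1=1$ and $\ell=\kappa$.

**Part (a).** Take $h(x)=a\cosh x$. Put $u_0=\log(20a/\sigma_B)$ and $u=u_0+1$. By (7), $\pi(x)\ge\exp(-2u_0-2|x|)$.

Let $\tau_n$ be the first time that $|x^k|\ge n\kappa$. From any point with $|x|<n\kappa$, at most $n$ consecutive uphill steps reach this set. These steps start with $|x|$ in distinct intervals $[(j-1)\kappa,j\kappa)$, where $1\le j\le n$. Their joint probability is therefore at least $\exp(-2nu_0-\kappa n(n+1))$. Dividing time into blocks of length $n$ gives
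$$\mathbb E\tau_n\le n\exp\big(2nu_0+\kappa n(n+1)\big)\le\exp\frac{(u+n\kappa)^2-u^2}\kappa.$$

Choose
$$n=\Big\lfloor\frac{\sqrt{u^2+\kappa\log(\beta N)}-u}{\kappa}\Big\rfloor.$$
By Markov's inequality, $\tau_n\le N$ with probability at least $1-\beta$. On this event, using $|f'(x^0)|\ge a$,
$$M_N\ge a\max\{1,\sinh n\kappa\}\ge\frac a3e^{n\kappa}\ge\frac{\sigma_B}{60e^{3/2}}\exp\sqrt{u^2+\kappa\log(\beta N)}.$$
It remains to note that $60e^{3/2}<300$ and $u\ge\log(a/\sigma_B)\ge0$.

**Part (b).** Take $h=f'$. A batch without outliers has $\hat g>0$, so the iterates form a birth–death chain on the points $x^0+j\kappa$, $j\in\mathbb Z$. By (7), its upward probabilities satisfy $\pi_j\ge\min\{0.52,e^{-2j\kappa}\}$.

Let $T_j$ be the expected time to pass from level $j$ to level $j+1$. Comparison with a biased random walk gives $T_0\le25$. For $j\ge1$,
$$T_j=\frac{1+(1-\pi_j)T_{j-1}}{\pi_j}\le4e^{2j\kappa}T_{j-1}.$$
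Hence the hitting time $\tau_n$ of level $n$ satisfies $\mathbb E\tau_n\le25\cdot4^ne^{\kappa n^2}$.

Since $4<e^2$, Markov's inequality and the Borel–Cantelli lemma show that almost surely, for all large $n$,
$$\tau_n\le e^{\kappa n^2+2n}\le e^{(\kappa n+1)^2/\kappa}.$$
Take $n=\lfloor(\sqrt{\kappa\log N}-1)/\kappa\rfloor$. For all large $N$,
$$M_N\ge\frac{\sigma_B}{20}e^{n\kappa}\ge\frac{\sigma_B}{20e^{3/2}}\exp\sqrt{\kappa\log N},$$
and $20e^{3/2}<100$. ∎

### C.3 Proofs of Corollary 4.2 and Remark 4.3

Suppose that $B(N)\ge N^\theta$ for some $\theta>0$ and all large $N$. Then $A$ is bounded and $\log(A/w)\ge\frac\theta2\log N-O(1)$, uniformly over the problems considered. Inequality (1) gives boundedness.

Otherwise, $t=\log(a/\sigma_B)$ is $o(\log N)$ along a subsequence. Put $s=\kappa\log(N/2)$. Theorem 4.1(a) with $\beta=1/2$ gives, along this subsequence,
$$\mathbb EM_N\ge\frac a{600}\exp\big(\sqrt{t^2+s}-t\big)\ge\frac a{600}\exp\frac s{2t+\sqrt s}\to\infty.$$
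This proves the corollary.

For the remark, take $h\equiv\sigma_B/20$. By (7), each step increases $|x^k|$ by $\ell$ with probability at least $0.52$, and no step decreases it by more than $\ell$. Hence $\mathbb E|x^N|\ge0.04\,\ell N$. ∎

## D Zero-Order Algorithms

### D.1 Proof of Theorem 5.1

Take $A=A_0$. At a high index, put $u=g_k/G_k$ and decompose the error as
$$\omega_k=G_kZ+b+n,\qquad Z=\frac1B\sum_{i=1}^B\big(d\langle u,\mathbf e_i\rangle\mathbf e_i-u\big).$$
Here $b$ is the error from replacing the directional derivatives of $f$ by its central differences. The term $n$ collects the sample noise and the adversarial noise.

**The three errors.** By convexity and (2), both Taylor remainders in a central difference lie in $[0,H_kL_1\gamma^2]$. Therefore
$$\|b\|\le dH_kL_1\gamma/2\le G_k\sqrt{d/B}.$$
Integrating the gradient noise along the segment between the two query points gives $\mathbb E_k\|n\|\le d(\sigma+\Delta/\gamma)$.

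For $Z$ we use Bernstein's inequality in Hilbert space [13]. If $X_i$ are independent and centered, with $\|X_i\|\le K$ and $\sum\mathbb E\|X_i\|^2\le V$, then
$$\Pr\Big(\Big\|\sum X_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2(V+Kr/3)}\Big).$$
Here we may take $K=d$ and $V=Bd$. So $Y=\min\{\|Z\|^2,1\}$ satisfies $\Pr(Y>y)\le2e^{-By/(3d)}$ for all $y\ge0$.

**A moment bound.** Let $q=B/(1000d)\ge1$. On the event $\|n\|\le G_k\sqrt{d/B}$, we have $D_k/H_k\le32Y+128d/B$. In all cases, $D_k/H_k\le4$. Integrating the tail of $Y$ gives
$$\mathbb Ee^{32qY}\le1+\frac{2\cdot0.096}{1-0.096}<1.22.$$
It follows that
$$\mathbb E_k(1+D_k/H_k)^q\le1.22\,e^{0.128}+5^q\,\frac{\sqrt{dB}\,(\sigma+\Delta/\gamma)}{G_k}.$$
The first term is less than $1.39$. So there is a constant $H_*>A$ such that the right side is at most $3/2$ whenever $H_k\ge H_*$.

Apply (5) with $\varphi(H)=(H^q-A^q)_+$. If $H_k\ge H_*$, the conditional expectation of the $k$-th term is at most $\frac12(\varphi(H_k)+A^q)$. Otherwise that term is at most $(5H_*)^q$. Hence $\mathbb E\sum_{k\le N}\varphi(H_k)=O(N)$, and so $\mathbb EM_N^q=O(N)$.

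Markov's inequality and the Borel–Cantelli lemma along $N=2^m$ now give $\limsup\log M_N/\log N\le1/q$ almost surely. ∎

### D.2 Proof of Theorem 5.2

The Hessian of $f$ is diagonal, and $\cosh t\le1+|\sinh t|$. Thus Assumption 1.1 holds.

**Coordinates.** Apply a similarity of $\mathbb R^d$ with ratio $L_1/\sqrt2$ whose first two coordinates are
$$y=L_1(x_1+x_2)/2,\qquad z=L_1(x_1-x_2)/2.$$
Up to a positive factor, which does not affect ZO-NSGD, the objective becomes $F=\cosh y\cosh z$. Its gradient is a positive multiple of $T=(\tanh y,\tanh z)$. We regard such planar vectors as elements of $\mathbb R^d$.

The step length becomes $h=\kappa/\sqrt2$. Put $\theta=h/16$. The new smoothing parameter $\bar\gamma$ satisfies $\bar\gamma^2\le\kappa/200<\theta/8$.

Let $\mathbf e$ be a unit vector with first two coordinates $(p,q)$. The central difference of $F$ along $\mathbf e$ equals $\langle\nabla F,\tilde{\mathbf e}\rangle$, where
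$$\tilde{\mathbf e}=\frac1{\bar\gamma}\big(\sinh\bar\gamma p\,\cosh\bar\gamma q,\ \cosh\bar\gamma p\,\sinh\bar\gamma q\big),\qquad\|\tilde{\mathbf e}-(p,q)\|\le\frac{\sinh2\bar\gamma}{2\bar\gamma}-1\le\bar\gamma^2.\tag{8}$$

Almost surely, no iterate has $(y,z)=0$. Indeed, a step from $(y,z)\ne0$ to $0$ requires $\langle\hat g,(-z,y)\rangle=0$. By (8), this expression is a real-analytic function of $(\mathbf e_1,\dots,\mathbf e_B)$ that is not identically zero. Its domain is a connected product of spheres, so its zero set has measure zero.

**Forcing a direction.** By symmetry, it suffices to describe a step from a point with $y,z\ge0$. Define
$$v=\big(s,-\sqrt{1-s^2}\big),\qquad s=\begin{cases}\theta,&z\ge h/4\quad\text{(type 1)},\\-\theta/4,&z<h/4\quad\text{(type 2)}.\end{cases}$$
For type 1, $\tanh z\ge3.9\theta$, so $-\langle v,T\rangle\ge2\theta\ge\theta\|T\|$. For type 2, both coordinates of $-v$ are at least $\theta/4$. In either case,
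$$\langle-v,\nabla F\rangle\ge\tfrac\theta4\|\nabla F\|.$$

Call the step *forced* if all $B$ directions lie in the cap $\{\mathbf e:\|\mathbf e+v\|\le\theta/8\}$. By (8), all $B$ central differences are then positive. The cone over the cap is convex, so $\hat g/\|\hat g\|$ also lies in the cap. The displacement is therefore within $h\theta/8$ of $hv$.

For $r\le1$, the sphere is covered by at most $(3/r)^d$ caps of chordal radius $r$. Our cap thus has measure at least $\rho=(\kappa/600)^d$. Given any past, a step is forced with probability at least $\rho^B$.

**Climbing.** A forced step of type 1 increases $|y|$ by at least $7h\theta/8$. A forced step of type 2 decreases $|y|$ by at most $3h\theta/8$. It also ends with $|z|\ge h/4$, so the next step has type 1. From any starting point, $2n$ consecutive forced steps therefore lead to
$$|y|\ge nh\theta/2=n\kappa^2/64.$$

Let $\tau_n$ be the first time this inequality holds. Dividing time into blocks of length $2n$ gives $\mathbb E\tau_n\le2n\rho^{-2nB}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\tau_n\le2n^3\rho^{-2nB}$ for all large $n$.

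At time $\tau_n$, the gradient norm is at least a fixed multiple of $\sinh(n\kappa^2/64)$. Since $M_N$ is nondecreasing,
$$\liminf_{N\to\infty}\frac{\log M_N}{\log N}\ge\frac{\kappa^2/64}{2B\log(1/\rho)}=\frac{\kappa^2}{128\,Bd\log(600/\kappa)}.\qquad∎$$
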